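# On the Sparsity Limit of Support Recovery for Orthogonal Matching Pursuit in Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract—** We prove limits on support recovery by Orthogonal Matching Pursuit (OMP) that hold for every dictionary in two classes of redundant incoherent $M\times N$ dictionaries. The signal has a uniformly random support of size $\tau\asymp M/\log N$ and independent copies of a symmetric variable $S$ as coefficients. OMP is run for $\tau$ iterations.

One limit concerns any bounded $S$, Gaussian noise of level $N^{-o(1)}\le\sigma=O(1/\sqrt{\log N})$, and tight frames of polynomial size and coherence $M^{-1/2+o(1)}$. OMP then fails with probability tending to one once $2(\sigma^2+\tau\bar\mu^2\,\mathrm ES^2)\log N$ exceeds $s_{\max}^2$ by a fixed factor, where $\bar\mu$ is the root-mean-square coherence. The other limit concerns noiseless signals whose coefficients have a Gaussian component, in dictionaries of coherence $o(1/\log N)$ and norm $O(\sqrt{N/M})$.

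Unions of random orthonormal bases attain the noiseless limit. They also attain the noisy limit for constant or uniformly distributed moduli that stay sufficiently above the noise. It follows from the noisy limit that a probability bound of Miandji et al. is false for the dictionary and signal model of their own experiments.

**Index Terms—** Compressed Sensing, Support Recovery, Orthogonal Matching Pursuit (OMP), Mutual Coherence, Phase Transition

## I. Introduction

Consider a vector $\mathbf s\in\mathbb R^N$ with support $\Lambda$ of size $\tau$, observed through
$$\mathbf y=\mathbf A\mathbf s+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\sigma^2\mathbf I). \tag{1}$$
The dictionary $\mathbf A\in\mathbb R^{M\times N}$, $N>M$, has unit-norm columns $\mathbf A_j$, called atoms. OMP [2] repeatedly selects the atom most correlated with the residual, and then projects $\mathbf y$ off the span of all selected atoms. We say that it *succeeds* if its first $\tau$ selections form $\Lambda$. Otherwise it makes an *error*. Since OMP never discards an atom, after an error its selected set never equals $\Lambda$.

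For a fixed dictionary with mutual coherence $\mu_{\max}$, the classical guarantees require $\tau\lesssim1/\mu_{\max}$ [3], [4]. Their sharpness is shown by constructing an unfavorable dictionary and signal, see [5]. Guarantees for random signals beyond this range are stated in [1], [6], and are obtained for decaying coefficients in [7], [8]. For Gaussian matrices, about $2\tau\log N$ measurements suffice [9], [10], and fewer suffice for some coefficient distributions [11].

These results leave open whether a carefully chosen incoherent dictionary can outperform a random one on typical signals. The bound in [1] would imply that it can. We show that, for the classes considered here, it cannot even improve the leading constant. We are not aware of an earlier sharp converse for OMP that holds for every member of a class of deterministic dictionaries. We do not prove that any particular structured dictionary attains the limit.

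Section II discusses [1]. Section III states and proves the results, and Section IV evaluates the constants.

## II. Motivation

Write $\mu_{i,j}=\langle\mathbf A_i,\mathbf A_j\rangle$ and
$$\mu=\mu_{\max}=\max_{i\ne j}|\mu_{i,j}|,\qquad \bar\mu^2=\frac{1}{N(N-1)}\sum_{i\ne j}\mu_{i,j}^2\ \ge\ \frac{N-M}{M(N-1)}. \tag{2}$$
The inequality is the Welch bound [12]. It is an equality exactly for tight frames, that is, when $\mathbf A\mathbf A^T=(N/M)\mathbf I$. Let $s_{\min}$ and $s_{\max}$ be the essential infimum and supremum of the moduli of the nonzero coefficients. Our starting point is the following assertion.

**Theorem 1 (as claimed by Miandji et al. [1]).** *Let the nonzero coefficients be independent and centered. Let $\gamma=\mu s_{\max}$, $0<\zeta\le s_{\min}/2$ and $\rho=s_{\min}/2-\zeta$. Then OMP succeeds with probability at least*
$$\Big(1-N\sqrt{\tfrac2\pi}\,\frac\sigma\zeta\, e^{-\zeta^2/2\sigma^2}\Big)\Big(1-2N\exp\frac{-N\rho^2}{2\tau^2\gamma^2+2N\gamma\rho/3}\Big). \tag{3}$$

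Take $\mathbf A=[\mathbf I,\mathbf H]$, with $\mathbf H$ a normalized Hadamard matrix. Then (3) allows $\tau$ of order $M/\sqrt{\log N}$. The argument in [1] has two gaps. It compares only the correlations of the first iteration. It also multiplies the variance of each term by $\tau/N$ while summing only $\tau$ terms.

Removing these steps does not by itself show that OMP fails. Suppose that a wrong atom starts with a correlation slightly above $s_{\max}$. There are then far more than $1/\mu$ true atoms with still larger correlations. Each selection can change the wrong correlation by about $\mu$, and the order of the selections depends on the whole signal. Coherence alone therefore cannot exclude that the wrong correlation is cancelled in time. For a Gaussian matrix the wrong atoms are independent of the true ones, but a fixed dictionary has no such independence. We replace it by showing that the selections reveal too little about the remaining coefficients.

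## III. OMP Threshold Analysis

We consider a sequence of problems with $N\to\infty$. The support $\Lambda$ is a uniformly random $\tau$-subset. The nonzero coefficients are independent copies of a fixed symmetric variable $S\neq0$ with finite variance. Support, coefficients and noise are independent. We assume throughout that, for a constant $C_0$,
$$\mu\log N\to0,\qquad \|\mathbf A\|^2\le C_0N/M,\qquad N\ge(1+1/C_0)M, \tag{4}$$
$$\tau\bar\mu^2\log N\to\alpha\in(0,\infty),\qquad \sigma^2\log N\to\beta\in[0,\infty). \tag{5}$$
Then $\bar\mu^2\asymp1/M$ and $\tau\asymp M/\log N$. Put $V(x)=\mathrm E\{S^2\,1_{|S|\le x}\}$ and
$$\theta=\inf_{x>s_{\min}}\frac{x^2}{2(\beta+\alpha V(x))},\qquad \theta_1=\frac{s_{\max}^2}{2(\beta+\alpha\,\mathrm ES^2)}. \tag{6}$$

**Theorem 2.** *Assume (4), (5) and $\sigma=0$. Let $S=S_0+\eta g$, where $S_0$ is symmetric with finite variance, $g$ is an independent standard Gaussian variable, and $\eta>0$ is fixed. If $\theta<1$, then $\Pr\{\mathrm{error}\}\to1$. If $\theta\ge1$, then $\Pr\{\mathrm{error}\}\ge N^{1-\theta-o(1)}$.*

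**Theorem 3.** *Assume (4) and (5). Let $\mathbf A$ be a tight frame with $N\le M^{C_0}$ and $\mu\le M^{-1/2+o(1)}$. Let $S$ be bounded and $\sigma\ge N^{-o(1)}$. If $\theta_1<1$, then $\Pr\{\mathrm{error}\}\to1$. If $\theta_1\ge1$, then $\Pr\{\mathrm{error}\}\ge N^{1-\theta_1-o(1)}$.*

**Theorem 4.** *Let $\mathbf A$ consist of a fixed number $K\ge2$ of independent, uniformly random orthonormal bases. Assume (5), and either $\sigma=0$ or $s_{\min}^2>8\beta$. If $\theta>1$, then $\Pr\{\mathrm{error}\}\to0$.*

Theorems 2 and 3 are the main results. Theorem 4 adapts the method of [9], [10] and serves to show sharpness. With probability tending to one, its dictionaries are tight frames with $\mu=O(\sqrt{\log M/M})$, so they belong to both classes. By (2), they also minimize $\alpha$ for given $M,N,\tau$. Hence Theorem 2 gives the exact optimum over its class whenever $N/M$ is a fixed integer.

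The same holds for Theorem 3 if $s_{\min}^2>8\beta$ and $|S|$ is constant or uniform on $[s_{\min},s_{\max}]$. In the constant case $\theta=\theta_1$. In the uniform case, $(\beta+\alpha V(x))/x^2$ has the form $c_1x^{-2}+c_2x$ on this interval, with $c_2>0$. It is therefore largest at an endpoint, and $\theta=\min\{\theta_1,s_{\min}^2/2\beta\}$.

### A. Preliminaries

"With high probability" (w.h.p.) means with probability tending to one. A probability is *negligible* if it is smaller than every fixed power of $1/N$. The constants $c,C>0$ may change from line to line. The three lemmas of this section are proved in the Appendix.

Write $\mathbf G=\mathbf A_\Lambda^T\mathbf A_\Lambda=\mathbf I+\mathbf F$, $z_j=\langle\mathbf A_j,\mathbf y\rangle$ and $\mathbf z=(z_l)_{l\in\Lambda}$.

**Lemma 1.** *There is a positive sequence $\delta\to0$ such that w.h.p.*
$$\|\mathbf F\|\le\delta,\qquad \max_j\sum_{l\in\Lambda\setminus\{j\}}\mu_{j,l}^2\le\frac{C}{\log N}. \tag{7}$$

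**Lemma 2.** *Fix $\Lambda$ satisfying (7). Let $\xi_l$, $l\in\Lambda$, be independent and centered, with $|\xi_l|\le C$, and independent of $\mathbf w$. Put $X_j=\sum_l\mu_{j,l}\xi_l+\langle\mathbf A_j,\mathbf w\rangle$. Suppose that $\operatorname{Var}X_j\ge\nu/\log N$ for at least $cN$ indices $j\notin\Lambda$, where $\nu>0$ is fixed. Then, for fixed $x>0$ and any deterministic signs $e_j$,*
$$\Pr\Big\{\max_{j\notin\Lambda}e_jX_j>x\Big\}\ \ge\ \begin{cases}1-o(1),&x^2<2\nu,\\ N^{1-x^2/2\nu-o(1)},&x^2\ge2\nu.\end{cases}$$
*The $o(1)$ terms are uniform over all data satisfying these hypotheses.*

As in [9], we study the *restricted run*, in which OMP may select only from $\Lambda$. Ties are broken by the smallest index; in Theorems 2 and 3 they have probability zero. Let $\Lambda_t$ be the set selected after $t$ steps and $\mathbf P_t$ the projection onto its span. Put
$$\mathbf r_t=\mathbf y-\mathbf P_t\mathbf y,\qquad \lambda_t=\max_{l\in\Lambda}|\langle\mathbf A_l,\mathbf r_t\rangle|.$$
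OMP makes an error if
$$\max_{j\notin\Lambda}|\langle\mathbf A_j,\mathbf r_t\rangle|>\lambda_t\quad\text{for some }t<\tau. \tag{8}$$
It succeeds if the opposite strict inequality holds for all $t<\tau$.

Assume (7). The vector $\mathbf P_t\mathbf y$ is determined by $\Lambda_t$ and $\mathbf z_{\Lambda_t}$. Step $t+1$ lowers the squared norm of the residual by at least $\lambda_t^2$. So, for every $T\le\tau$,
$$\sum_{t<T}\lambda_t^2\le\|\mathbf P_T\mathbf y\|^2\le\frac{\|\mathbf z_{\Lambda_T}\|^2}{1-\delta}. \tag{9}$$

Let $\tilde{\mathbf s}=\mathbf G^{-1}\mathbf z$, so that $\tilde{\mathbf s}-\mathbf s_\Lambda\sim\mathcal N(0,\sigma^2\mathbf G^{-1})$. Write $\mathbf r_t=\mathbf A_\Lambda\mathbf d_t+\mathbf w^\perp$, where $\mathbf w^\perp$ is the part of $\mathbf w$ orthogonal to the true atoms. Then $\mathbf d_t$ agrees with $\tilde{\mathbf s}$ off $\Lambda_t$, and $\|\mathbf d_t\|\le2\|\tilde{\mathbf s}\|$. Moreover, $\mathbf A_\Lambda^T\mathbf r_t=\mathbf d_t+\mathbf F\mathbf d_t$ vanishes on $\Lambda_t$. Let $\mathbf s^{(t)}$ be $\mathbf s_\Lambda$ with the entries in $\Lambda_t$ set to zero. It follows that w.h.p., uniformly in $t$,
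$$\|\mathbf A_\Lambda^T\mathbf r_t-\mathbf s^{(t)}\|^2+\|\mathbf d_t-\mathbf s^{(t)}\|^2=o(\tau). \tag{10}$$
Since $\mathrm ES^2<\infty$, w.h.p. any $o(\tau)$ of the squares $s_l^2$ sum to $o(\tau)$.

### B. Coefficients with a Gaussian component

*Proof of Theorem 2.* Here $V$ is continuous, and $V(x)/x^2\to0$ at both $0$ and $\infty$. So the infimum in (6) is attained at some $x>0$. Stop the restricted run at the first time $T$ with $\lambda_T\le x$. Put
$$R=\Lambda\setminus\Lambda_T,\qquad R_0=\{l\in\Lambda:|s_l|\le x\},\qquad p=\Pr\{|S|\le x\}.$$

*Step 1: w.h.p. $|R\triangle R_0|=o(\tau)$.* By (10), there are $\gamma\to0$ and $n=o(\tau)$ with the following property. At every time, fewer than $n$ unselected atoms have a correlation that differs from $s_l$ by more than $\gamma$. Since $S$ has a density, applying this at time $T$ gives $|R\setminus R_0|=o(\tau)$.

Let $a_1\ge a_2\ge\cdots$ be the sorted moduli, padded with zeros. At time $t\le\tau-n$, at least $n$ of the largest $t+n$ coefficients are unselected. Hence $\lambda_t\ge\max(x,a_{t+n})-\gamma$ for all $t<T$. Using (9) and $\|\mathbf z-\mathbf s_\Lambda\|^2=o(\tau)$, we get
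$$\sum_{t=1}^T\max(x,a_t)^2-o(\tau)\le\sum_{t<T}\lambda_t^2\le\sum_{t=1}^Ta_t^2+o(\tau).$$
Thus $\sum_{t\le T}(x^2-a_t^2)_+=o(\tau)$. This forces $T\le\tau-|R_0|+o(\tau)$, which completes the step. In particular, $T<\tau$ w.h.p.

*Step 2: side information makes the entries of $\mathbf z$ independent.* We use a Gaussian splitting in the spirit of [13]. Fix $\Lambda$ satisfying (7), and let $\eta_1^2=\eta^2(1-\delta)^2-\delta$. The matrix
$$\eta^2\mathbf G^2-\mathbf F^2/\delta-\eta_1^2\mathbf I$$
is positive semidefinite and has norm $O(\delta)$. Let $\mathbf h$ be a centered Gaussian vector with this covariance. Let $\mathbf s_0$ consist of copies of $S_0$, and let $\mathbf g_1,\mathbf g_2$ be standard Gaussian vectors, all independent. Comparing covariances, we may realize $\mathbf z=\mathbf G\mathbf s_\Lambda$ as
$$\mathbf z=\mathbf s_0+\eta_1\mathbf g_1+\mathbf b,\qquad \mathbf b=\mathbf F(\mathbf s_0+\delta^{-1/2}\mathbf g_2)+\mathbf h .$$

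Given $\mathcal S=(\mathbf s_0+\delta^{-1/2}\mathbf g_2,\mathbf h)$, the $z_l$ are independent. The law $Q_l$ of $z_l$ is the posterior law of $s_{0,l}$ convolved with $\mathcal N(b_l,\eta_1^2)$. The expected total variation distance between this posterior and the prior is $O(\sqrt\delta\,\mathrm E|S_0|)$. Also $\mathrm E\|\mathbf b\|^2=O(\delta\tau)$. Writing $Q$ for the law of $S$, we obtain
$$\mathrm E\sum_l\|Q_l-Q\|_{\rm TV}=o(\tau). \tag{11}$$

*Step 3: the run preserves this independence.* Let $\mathcal T$ be the ordered list of the first $T$ selections, together with their values $z_l$. It determines $\mathbf P_t\mathbf y$ for $t\le T$ and $\lambda_t$ for $t<T$. The only constraint it places on $\mathbf z_R$ is that each $z_l$ lies in the interval
$$I_l=\{z:\ |z-\langle\mathbf A_l,\mathbf P_t\mathbf y\rangle|\le\lambda_t\text{ for }t<T,\ \ |z-\langle\mathbf A_l,\mathbf P_T\mathbf y\rangle|\le x\}.$$
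So, given $(\mathcal S,\mathcal T)$, the $z_l$ with $l\in R$ are independent, with laws $Q_l(\,\cdot\mid I_l)$.

Let $I_l^*$ be the same interval, computed from the run in which index $l$ is not offered. It does not depend on $z_l$. The two runs agree until $l$ is selected. Hence $l\in R$ exactly when $z_l\in I_l^*$, and in that case $I_l=I_l^*$. By Step 1,
$$\mathrm E\sum_lQ_l\big(I_l^*\triangle[-x,x]\big)=\mathrm E\,\big|R\triangle\{l:|z_l|\le x\}\big|=o(\tau). \tag{12}$$

Put $\xi_l=z_l-\mathrm E\{z_l\mid\mathcal S,\mathcal T\}$. Then $|\xi_l|\le2x$, and $\xi_l=0$ off $R$. Variance is lower semicontinuous in total variation, and $Q$ is symmetric. So (11) and (12) show that, w.h.p., all but $o(\tau)$ indices $l\in R$ have conditional variance at least $V(x)/p-o(1)$.

*Step 4: some wrong correlation is large.* Let $X_j=\sum_l\mu_{j,l}\xi_l$. The numbers $\omega_l=\sum_{j\ne l}\mu_{j,l}^2$ are at most $C_0N/M$ and have average $(N-1)\bar\mu^2$. Chebyshev's inequality gives $\sum_{l\in R_0}\omega_l=(p+o(1))\tau N\bar\mu^2$ w.h.p. With (7) and Steps 1 and 3, this yields w.h.p.
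$$\frac1N\sum_{j\notin\Lambda}\operatorname{Var}(X_j\mid\mathcal S,\mathcal T)\ge\frac{\alpha V(x)-o(1)}{\log N}.$$
Each of these variances is at most $C/\log N$. For any small fixed $\epsilon>0$, Lemma 2 therefore applies conditionally, with $\nu=\alpha V(x)-\epsilon$.

Since $\sigma=0$, we have $z_j=\langle\mathbf G^{-1}\mathbf A_\Lambda^T\mathbf A_j,\mathbf z\rangle$. Hence
$$\langle\mathbf A_j,\mathbf r_T\rangle=f_j+X_j+\big\langle(\mathbf G^{-1}-\mathbf I)\mathbf A_\Lambda^T\mathbf A_j,\boldsymbol\xi\big\rangle,$$
where $f_j$ is determined by $(\mathcal S,\mathcal T)$. The coefficient vector in the last term has norm $O(\delta/\sqrt{\log N})$. By Hoeffding's inequality, that term is at most $\epsilon$ in modulus for all $j$, except with negligible probability.

Apply Lemma 2 at level $x+\epsilon$, with $e_j$ the sign of $f_j$. On the resulting event, (8) holds at time $T$. Since $(x+\epsilon)^2/2\nu\to\theta$ as $\epsilon\to0$, both assertions follow. ∎

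### C. Arbitrary bounded coefficients

Assume the hypotheses of Theorem 3, and scale so that $s_{\max}=1$. Put $\nu=\beta+\alpha\,\mathrm ES^2$, so that $\theta_1=1/2\nu$. The letter $L$ denotes deterministic quantities of size $N^{o(1)}$. In particular, $\tau\mu^2\le L$ and $1/\sigma\le L$.

Write $s_l=a_l\varepsilon_l$, with moduli $a_l$ and independent uniform signs $\varepsilon_l$. Tightness gives
$$\sum_{l\ne j}\mu_{j,l}^2=\frac NM-1,\qquad \sum_{l\ne i,j}\mu_{i,l}\mu_{j,l}=\Big(\frac NM-2\Big)\mu_{i,j}\quad(i\ne j).$$
Apply Hoeffding's inequality first to the sample $\Lambda$ and then to the moduli. W.h.p., for all $j\notin\Lambda$ and $i\in\Lambda$,
$$\nu_j:=\sigma^2+\sum_{l\in\Lambda}\mu_{j,l}^2a_l^2=\frac{\nu+o(1)}{\log N},\qquad \Big|\sum_{l\in\Lambda\setminus\{i\}}\mu_{i,l}\mu_{j,l}a_l^2\Big|\le L\mu. \tag{13}$$
We condition on a support and moduli satisfying (7) and (13).

Fix $0<\epsilon<1$. Stop the restricted run at the first time $T$ with $\lambda_T\le1+2\epsilon$, and define
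$$U_0=\{l\in\Lambda:|z_l|>1+\epsilon\},\qquad U=U_0\cup\Big\{l\in\Lambda:\max_{t\le T}|\langle\mathbf A_l,\mathbf P_t\mathbf y\rangle|>\epsilon\Big\}.$$
An atom in $\Lambda\setminus U$ has correlation at most $1+2\epsilon$ in modulus up to time $T$, so it is not selected. Changing the entries of $\mathbf z$ off $U$ within $[-1-\epsilon,1+\epsilon]$ changes neither the stopped run nor $U$. Thus $(U,\mathbf z_U)$ determines the stopped run.

By (9),
$$(1+2\epsilon)^2T\le\|\mathbf P_T\mathbf y\|^2\le\frac{(1+\epsilon)^2T+\|\mathbf z_{U_0}\|^2}{1-\delta}.$$
Next we use the Rademacher–Menshov argument. Each $\mathbf P_t\mathbf y$ is a sum of increments over dyadic time intervals, at most one of each length. Increments of equal length are orthogonal. Cauchy–Schwarz therefore gives
$$\sum_{l\in\Lambda}\max_{t\le T}\langle\mathbf A_l,\mathbf P_t\mathbf y\rangle^2\le C\log^2N\,\|\mathbf P_T\mathbf y\|^2.$$
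Combining the last two displays,
$$T+\|\mathbf P_T\mathbf y\|^2+|U|\le L\|\mathbf z_{U_0}\|^2. \tag{14}$$

For $j\notin\Lambda$ and $0\le\kappa=O(\log N)$, let $\Pr_{j,\kappa}$ be the law with density proportional to $e^{\kappa z_j}$. Under this law the signs are independent with means $\tanh(\kappa\mu_{j,l}a_l)$, and the noise is shifted by $\kappa\sigma^2\mathbf A_j$. By (13) and $|\tanh u-u|\le|u|^3$, each $z_i-s_i$ has mean at most $L\mu$ in modulus. By (7), it is subgaussian with variance proxy $C/\log N$. Therefore
$$\mathrm E_{j,\kappa}\|\mathbf z_{U_0}\|^2\le\tau N^{-c}. \tag{15}$$
Here and below, $c$ may depend on $\epsilon$, but not on the constant in $\kappa=O(\log N)$.

The next lemma says that the stopped run cannot detect a large wrong correlation.

**Lemma 3.** *For every event $\mathcal B$ determined by $(U,\mathbf z_U)$, and for all $j,\kappa$ as above,*
$$|\Pr\nolimits_{j,\kappa}\{\mathcal B\}-\Pr\{\mathcal B\}|\le N^{-c}.$$

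*Proof of Theorem 3.* Let $\mathcal B_j$ be the event that $T=\tau$ or $|\langle\mathbf A_j,\mathbf P_T\mathbf y\rangle|>\epsilon$. We have $\sum_j\langle\mathbf A_j,\mathbf P_T\mathbf y\rangle^2=(N/M)\|\mathbf P_T\mathbf y\|^2$. So (14), (15) and Markov's inequality give
$$\sum_{j\notin\Lambda}\Pr\{\mathcal B_j\}\le N^{1-c}.$$

Fix $x\ge1+3\epsilon$ and let $\kappa_j=x/\nu_j$. Since $\mathrm Ee^{\kappa z_j}\le e^{\kappa^2\nu_j/2}$, Lemma 3 gives
$$\sum_{j\notin\Lambda}\Pr\{z_j>x,\ \mathcal B_j\}\le\sum_{j\notin\Lambda}e^{-x^2/2\nu_j}\Pr\nolimits_{j,\kappa_j}\{\mathcal B_j\}\le N^{1-x^2/2\nu-c+o(1)}.$$
If $z_j>x$ and $\mathcal B_j$ does not occur, then $T<\tau$ and $\langle\mathbf A_j,\mathbf r_T\rangle>1+2\epsilon\ge\lambda_T$. By (8),
$$\Pr\{\mathrm{error}\}\ge\Pr\Big\{\max_{j\notin\Lambda}z_j>x\Big\}-N^{1-x^2/2\nu-c+o(1)}. \tag{16}$$
By (13), Lemma 2 bounds the first term, with $\xi_l=s_l$ and any variance parameter below $\nu$.

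If $2\nu>1$, choose $\epsilon$ with $1+3\epsilon<\sqrt{2\nu}$. Then choose $x<\sqrt{2\nu}$ so close to $\sqrt{2\nu}$ that $1-x^2/2\nu<c$. The right side of (16) tends to one.

If $2\nu\le1$, take $x=1+3\epsilon$. The right side is then at least $N^{1-x^2/2\nu-o(1)}$, and we let $\epsilon\to0$. ∎

### D. Sharpness

*Proof of Theorem 4.* Condition on $\Lambda,\mathbf s,\mathbf w$ and $\mathbf A_\Lambda$. This fixes the restricted run. Consider one of the $K$ bases, and let $\boldsymbol\Pi$ project onto the orthogonal complement of its true atoms. Each wrong atom of this basis is distributed as $\boldsymbol\Pi\mathbf g/\|\boldsymbol\Pi\mathbf g\|$, with $\mathbf g$ standard Gaussian. Also $\|\boldsymbol\Pi\mathbf g\|^2\ge(1-o(1))M$ except with negligible probability.

Fix $\epsilon>0$. By (10), all but $o(\tau)$ of the atoms unselected at time $t$ have $|s_l|\le\lambda_t+\epsilon$. Now use the law of large numbers, uniformly in the truncation level, together with $\bar\mu^2\sim(1-1/K)/M$. W.h.p., for all $t$,
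$$\frac{\log N}{M}\|\boldsymbol\Pi\mathbf r_t\|^2\le\beta+\alpha V(\lambda_t+\epsilon)+o(1). \tag{17}$$

The process $\langle\mathbf g,\mathbf r_t\rangle$ is a reverse martingale. The inequalities of Jensen and Doob give
$$\mathrm E\max_t|\langle\boldsymbol\Pi\mathbf g,\mathbf r_t\rangle|\le2\|\mathbf y\|=o(\sqrt M).$$
Divide the times into boundedly many classes, according to a fine grid for the left side of (17). Apply Gaussian concentration to the maximum over each class, and take a union bound over the atoms. W.h.p., for all $j\notin\Lambda$ and $t<\tau$,
$$|\langle\mathbf A_j,\mathbf r_t\rangle|\le\sqrt{2(\beta+\alpha V(\lambda_t+\epsilon))}+\epsilon\le\max\Big\{\frac{\lambda_t+\epsilon}{\sqrt\theta},\sqrt{2\beta}\Big\}+\epsilon .$$
Given any fixed $\lambda_*>\sqrt{2\beta}$, we can choose $\epsilon$ so that the right side is below $\lambda_t$ whenever $\lambda_t\ge\lambda_*$. It remains to treat smaller $\lambda_t$.

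Suppose first that $s_{\min}^2>8\beta$. We have
$$(1-\delta)\|\mathbf d_t\|^2\le\langle\mathbf d_t,\mathbf A_\Lambda^T\mathbf r_t\rangle\le\lambda_t\sum_{l\notin\Lambda_t}|\tilde s_l|.$$
Hence $\lambda_t\ge(1-\delta)\min_l|\tilde s_l|\ge s_{\min}-\sqrt{2\beta}-o(1)$ w.h.p. A suitable $\lambda_*$ therefore covers all $t<\tau$.

Suppose instead that $\sigma=0$. A union bound over $j$ and $t$ gives $|\langle\mathbf A_j,\mathbf r_t\rangle|\le3\|\mathbf r_t\|\sqrt{\log N/M}$ w.h.p. Also $\|\mathbf r_t\|^2\le2(\tau-t)\lambda_t^2$. If $\lambda_t<\lambda_*$, then (10) gives $\tau-t\le\tau\Pr\{|S|\le2\lambda_*\}+o(\tau)$. For small $\lambda_*$, all wrong correlations are then below $\lambda_t$. ∎

## IV. Numerical Results

We evaluate the limits for tight frames with $N=2M$, where $\alpha=\lim\tau\log N/(2M)$. These are first-order asymptotic values, and no simulations are reported. The converse in the first two rows requires $\sigma\ge N^{-o(1)}$.

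| Coefficients | Noise | Limit on $\tau\log N/M$ | Theorems |
|---|---|---|---|
| $\pm1$ | $\beta<1/8$ | $1-2\beta$ | 3, 4 |
| moduli uniform on $[\frac12,1]$ | $\beta<1/32$ | $\frac{12}{7}(1-2\beta)$ | 3, 4 |
| Gaussian | $\sigma=0$ | $\approx4.67$ | 2, 4 |

At any fixed value above the limit, $[\mathbf I,\mathbf H]$ fails w.h.p. At any fixed positive value below it, a pair of random bases succeeds w.h.p. In the Gaussian row, $V(x)/x^2$ has its maximum, about $0.214$, at $x\approx1.37$. The first two rows show that widening the dynamic range can raise the limit, whereas (3) only deteriorates.

The second row is the signal model of the experiments in [1]. Take $\mathbf A=[\mathbf I,\mathbf H]$, $\sigma=1/\log N$ and $\tau=\lceil2M/\log N\rceil$. With $\zeta=1/8$, both exponents in (3) have order $\log^2N$, so (3) tends to one. However, $\alpha=1$, $\beta=0$ and $\theta_1=6/7$. By Theorem 3, the probability of success tends to zero. Hence Theorem 1 is false.

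## V. Conclusions

For two classes of incoherent dictionaries and random signals, we found a sparsity beyond which OMP fails on every dictionary in the class. The limit depends on the dictionary through $\bar\mu$ and $N$, and random orthonormal bases attain it in the cases described after Theorem 4.

Three questions remain open: whether $[\mathbf I,\mathbf H]$ itself attains the limit, whether $\theta_1$ can be replaced by $\theta$ in Theorem 3, and how the limit changes when extra iterations and pruning are allowed.

## Appendix

*Proof of Lemma 1.* We combine decoupling with a matrix Chernoff bound, as in [14]. The bound is the following [15]. Sample uniformly without replacement from a family of positive semidefinite $d\times d$ matrices of norm at most $B$. If the expected sum has norm at most $m$, then
$$\Pr\{\|\text{sum}\|\ge t\}\le d\,(em/t)^{t/B},\qquad t\ge m. \tag{18}$$

Let $m=2C_0\tau/M\asymp1/\log N$. Taking $d=1$, $B=\mu^2$ and $t=e^2m$ gives the second part of (7), with negligible failure probability.

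Let $\Omega,\Omega'$ be uniformly random disjoint $\tau$-sets, and let $t_1=\log N/\sqrt{\log\log N}$. With $B=1$, (18) gives $\|\mathbf A_\Omega\|^2\le t_1$ except with negligible probability. Fix $\Omega$ satisfying this bound and the second part of (7).

The matrices $\mathbf A_\Omega^T\mathbf A_l\mathbf A_l^T\mathbf A_\Omega$, $l\notin\Omega$, have norm at most $e^2m$. Their expected sum over $\Omega'$ has norm at most $mt_1=o(1)$. By (18), $\|\mathbf A_\Omega^T\mathbf A_{\Omega'}\|$ exceeds any fixed positive number with negligible probability. As this norm is at most $\tau$, its expectation tends to zero.

Finally, split $\Lambda$ into two parts by fair coins. Each off-diagonal entry of $\mathbf F$ joins the two parts with probability $1/2$. Jensen's inequality gives $\mathrm E\|\mathbf F\|\le2\,\mathrm E\|\mathbf A_\Omega^T\mathbf A_{\Omega'}\|\to0$. ∎

*Proof of Lemma 2.* We have $\operatorname{Cov}(X_j,X_k)=\langle\mathbf A_k,\mathbf f_j\rangle$, where
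$$\mathbf f_j=\sum_l\mu_{j,l}\operatorname{Var}(\xi_l)\mathbf A_l+\sigma^2\mathbf A_j,\qquad \|\mathbf f_j\|^2\le C/\log N.$$
Let $\gamma=\max\{(\mu\log N)^{1/3},1/\log N\}$. Suppose that $n$ indices $k$ have covariance with $X_j$ above $\gamma/\log N$ in modulus. Gershgorin's theorem gives $n\gamma^2/\log^2N\le(1+n\mu)C/\log N$, so $n\le C\log^3N$.

We can therefore greedily choose $N^{1-o(1)}$ of the given indices with pairwise covariances $o(1/\log N)$. Multiply each chosen $e_jX_j$ by a factor in $(0,1]$ to obtain a variable $X_j'$ of variance exactly $\nu/\log N$.

Since $\mu\log N\to0$, for each fixed real $t$ and chosen $j\ne k$,
$$\log\mathrm EN^{tX_j'}=(t^2\nu/2+o(1))\log N,\qquad \log\mathrm EN^{t(X_j'+X_k')}=(t^2\nu+o(1))\log N.$$
The Gärtner–Ellis theorem [16] gives $\Pr\{X_j'>x\}=N^{-x^2/2\nu+o(1)}$. Markov's inequality gives $\Pr\{X_j'>x,\,X_k'>x\}\le N^{-x^2/\nu+o(1)}$. By the second moment method,
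$$\Pr\{\max_j X_j'>x\}\ge N^{\min\{0,\,1-x^2/2\nu\}-o(1)}. \tag{19}$$

For $x^2<2\nu$ we strengthen (19) by concentration, following an idea of Frieze [17]. The maximum is a convex function of $\boldsymbol\xi$ and the standardized noise, with Lipschitz constant $C/\sqrt{\log N}$. By Talagrand's inequality and Gaussian concentration [18], it differs from its mean by more than $\epsilon$ with probability at most $CN^{-c\epsilon^2}$. So (19) forces the mean to be at least $\sqrt{2\nu}-o(1)$, and the claim follows. ∎

*Proof of Lemma 3.* Fix $j$ and put $v_l=\mu_{j,l}a_l$. All expectations refer to $\Pr_{j,\kappa}$. We bound the derivative of $\Pr_{j,\kappa}\{\mathcal B\}$ in $\kappa$.

*Step 1: the likelihood.* Split the noise so that
$$\mathbf z=\mathbf u+\tfrac\sigma2\mathbf g,\qquad \mathbf u=\mathbf G\mathbf s_\Lambda+\mathbf b+\kappa\sigma^2\mathbf A_\Lambda^T\mathbf A_j .$$
Here $\mathbf g$ is standard Gaussian and $\mathbf b\sim\mathcal N(0,\sigma^2(\mathbf G-\mathbf I/4))$. They are independent of each other and of the signs.

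The only constraint that $(U,\mathbf z_U)$ places on the other entries of $\mathbf z$ is $|z_i|\le1+\epsilon$. Given $\mathbf b$ and the signs, the density of $(U,\mathbf z_U)$ is therefore $\exp\sum_i\Phi_i(u_i)$, up to a factor independent of $\mathbf u$, where
$$\Phi_i(u)=\begin{cases}-2(z_i-u)^2/\sigma^2,&i\in U,\\ \log\Pr\{|u+\sigma g/2|\le1+\epsilon\},&i\notin U.\end{cases}$$

In the second case, $\Phi_i(u)+2u^2/\sigma^2$ is, up to a constant, the cumulant generating function of a bounded variable, evaluated at $4u/\sigma^2$. In both cases, then, the derivatives of orders two to four are at most $L$. So is the first derivative at the points used below, provided that $\|\mathbf u\|_\infty,\|\mathbf z\|_\infty\le\log N$. For $i\notin U$ and $|u|\le1+\epsilon/2$, Gaussian tail bounds make all four derivatives at most $N^{-c}$.

Set $\chi_i=1$ if $i\in U$ or $|u_i-s_i|>\epsilon/4$, and $\chi_i=N^{-c}$ otherwise. Outside a negligible event,
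$$|\Phi_i^{(r)}(u)|\le L\chi_i\qquad\text{for }1\le r\le4\text{ and }|u-(u_i-s_i)|\le1+4\mu. \tag{20}$$
This interval contains every value of $u_i$ obtained by changing at most two signs. Let $\bar\chi=\tau^{-1}\sum_i\chi_i$. By (14), (15) and the subgaussian tail of $u_i-s_i$,
$$\mathrm E\bar\chi\le N^{-c}. \tag{21}$$

*Step 2: the derivative.* Differentiating the joint density gives
$$\frac{d}{d\kappa}\Pr\nolimits_{j,\kappa}\{\mathcal B\}=\mathrm E\{1_{\mathcal B}(X+W)\},$$
$$X=\sum_lv_l(\varepsilon_l-\mathrm E\varepsilon_l),\qquad W=\sigma^2\sum_i\mu_{i,j}\Phi_i'(u_i).$$
The Fisher information identity, applied conditionally on $\mathbf b$ and the signs, gives
$$\mathrm EW^2=-\sigma^4\sum_i\mu_{i,j}^2\,\mathrm E\Phi_i''(u_i)\le N^{-c}.$$

Let $\mathcal F$ be generated by $(U,\mathbf z_U,\boldsymbol\varepsilon_U,\mathbf b)$. Let $m_l$ be the conditional mean of $\varepsilon_l$ given $\mathcal F$ and all other signs. Put
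$$D=\sum_lv_l(\varepsilon_l-m_l),$$
a compensated sum of the kind used by Chatterjee [19]. Since $\mathrm E\{D\mid\mathcal F\}=0$, we may replace $X$ by $X-D$ in the derivative. We have $\mathrm EX^2\le\|\mathbf v\|^2$ and $\mathrm E\{XD\}=\sum_lv_l^2\,\mathrm E(1-m_l^2)$. Hence
$$\mathrm E(X-D)^2\le\mu^2\sum_l\mathrm Em_l^2+\sum_{l\ne k}v_lv_k\,\mathrm E\{(\varepsilon_l-m_l)(\varepsilon_k-m_k)\}. \tag{22}$$

*Step 3: the first sum in (22).* Given $\mathcal F$, the signs off $U$ have law proportional to $e^{\mathcal H}$, where $\mathcal H=\kappa\sum_lv_l\varepsilon_l+\sum_i\Phi_i(u_i)$. For $l\notin U$ this gives $m_l=\tanh(\frac12\sum_{\varepsilon_l=\pm1}\varepsilon_l\mathcal H)$.

Let $\mathbf B$ have entries $B_{il}=F_{il}a_l$, so that $\|\mathbf B\|\le1$. Taylor's formula and (20) give
$$|m_l|\le\kappa\mu+\Big|\sum_iB_{il}\Phi_i'(u_i)\Big|+L\bar\chi+L\chi_l .$$
The last term accounts for $i=l$. It also makes the bound valid for $l\in U$. Squaring and summing,
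$$\mu^2\sum_lm_l^2\le L(\mu^2+\bar\chi). \tag{23}$$

*Step 4: the second sum in (22).* Pairs with $l\in U$ or $k\in U$ contribute zero. For distinct $l,k\notin U$, let
$$J_{lk}=\tfrac14\sum_{\varepsilon_l,\varepsilon_k=\pm1}\varepsilon_l\varepsilon_k\mathcal H .$$
Then $m_k=\tanh(h+J_{lk}\varepsilon_l)$, with $h$ not depending on $\varepsilon_l$. Averaging over $\varepsilon_l$ replaces $(\varepsilon_l-m_l)(\varepsilon_k-m_k)$ by
$$-(1-m_l^2)\,\frac{\tanh(h+J_{lk})-\tanh(h-J_{lk})}{2}=-(1-m_l^2)(1-m_k^2)J_{lk}+O(J_{lk}^2).$$
The left side is bounded, so the event on which (20) fails can be ignored. Put $q_l=v_l(1-m_l^2)$, which vanishes on $U$. It remains to bound
$$\Big|\sum_{l\ne k}q_lq_kJ_{lk}\Big|+\mu^2\sum_{l\ne k}J_{lk}^2, \tag{24}$$
where both sums run over indices outside $U$.

We expand $J_{lk}$ about the actual signs. An index $i\ne l,k$ contributes
$$B_{il}B_{ik}\big[\Phi_i''(u_i)-(B_{il}\varepsilon_l+B_{ik}\varepsilon_k)\Phi_i'''(u_i)+O(L\mu^2\chi_i)\big].$$
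The index $i=l$ contributes $B_{lk}\psi_l+O(L\mu^2\chi_l)$, where
$$\psi_l=\tfrac12\big[\Phi_l'(u_l-s_l+a_l)-\Phi_l'(u_l-s_l-a_l)\big].$$
The index $i=k$ is symmetric. Define
$$\boldsymbol\Delta=\operatorname{diag}(\Phi_i''(u_i)),\qquad Y_{il}=\psi_i1_{i=l}-\Phi_i'''(u_i)B_{il}^2\varepsilon_l .$$
Then
$$J_{lk}=(\mathbf B^T\boldsymbol\Delta\mathbf B+\mathbf Y^T\mathbf B+\mathbf B^T\mathbf Y)_{lk}+O\big(L\mu^2(\bar\chi+\chi_l+\chi_k)\big). \tag{25}$$

Row $i$ of $\mathbf Y$ has $\ell_1$ norm at most $L\chi_i$. Thus $\boldsymbol\Delta$ and $\mathbf Y$ have squared Frobenius norm at most $L\tau\bar\chi$, and the second term of (24) is at most $L\bar\chi$.

For the first term of (24), note that $|q_l|\le\mu$ and $\|\mathbf q\|\le L$. The remainder in (25) contributes at most $L\bar\chi$. So do the diagonal entries of the matrix in (25), which we may therefore include. Next, $\|\mathbf Y\mathbf q\|^2\le L\bar\chi$, so the two terms containing $\mathbf Y$ contribute at most $L\sqrt{\bar\chi}$. Finally, (13) gives $\|\mathbf B\mathbf v\|_\infty\le L\mu$. With (23), this yields
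$$|\mathbf q^T\mathbf B^T\boldsymbol\Delta\mathbf B\mathbf q|\le L\sum_i\chi_i(\mathbf B\mathbf v)_i^2+L\|\mathbf v-\mathbf q\|^2\le L(\mu^2+\bar\chi).$$

So (24) is at most $L(\mu^2+\sqrt{\bar\chi})$. By (21)–(23), $\mathrm E(X-D)^2\le N^{-c}$. Cauchy–Schwarz now bounds the derivative in Step 2 by $N^{-c}$. Integrating over an interval of length $O(\log N)$ proves the lemma. ∎
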